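# Exchange Closure: Deciding Client Preservation for First-Fit Ledgers with Finite, Refillable Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor that charges each effect to the first matching permission with quota left can lose a working client when its permissions are edited. The preservation theorem of the Agenra agent monitor rules this out for quota increases, appended grants and swaps of grants that share no request. Its conditions are only sufficient.

We give a condition for arbitrary widenings, merges and reorderings that carry the old quotas over to new grants. It closes the relation between old and new grants under one rule, ignores quota values and can be checked in polynomial time. It implies preservation, and Agenra's theorem is a case in which the rule never fires. When requests can be issued singly in any order, the condition is also necessary in two settings. One is any choice of finite quotas that may be refilled during a task. The other is preservation over all finite quota values without refills, provided overlapping old grants are nested with the narrower one first. Every edit that fails the condition has a unique least widening that passes.

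Without refills, preservation at given quotas is coNP-complete even for disjoint old grants. Preservation over all quota values is coNP-complete even for edits that only widen grants. The proofs have not been mechanized.

## 1 Introduction

Permissions given to an agent rarely stay as first written. Administrators pool two allowances, add a resource to a grant, or move a dedicated allowance ahead of a shared one. When calls use up quota, such an edit changes which grant pays for a call, and so changes what later calls can do.

Consider a shared grant for one use of A or B, followed by a dedicated grant for one use of A. Moving the dedicated grant to the front loses no call sequence. Now let both policies end with a third grant. If it covers A or C, the move is still harmless. If it covers only B, the move breaks the sequence ABA. Whether an edit is harmless thus depends on grants that it does not touch.

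Ammanaghatta Shivakumar, Priya and Gao study this *client preservation* problem for Agenra [1]. Their Theorem 7.1 covers quota increases, appended grants and swaps of independent grants. It covers neither the harmless moves above nor a change to the requests that a grant matches. For other finite-quota edits they check an explicit simulation between counter vectors. Such a certificate concerns one choice of quotas and lists every reachable old vector, of which there are $(m+1)^n$ for $n$ disjoint grants of quota $m$.

We work with pairs of grants instead of counter vectors. A pair says that a unit of a new grant may have to stand in for a unit of an old one. When the two policies charge a call to units that are not partners, the two units left behind become partners. Closing under this *exchange* yields at most quadratically many pairs. Our condition is that, in each pair, the new grant matches everything the old grant does. The converse takes more work, since a single client must carry out all the exchanges that lead to a bad pair without their interfering.

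Our results concern edits that carry all old quota over to new grants:

1. The exchange condition implies preservation through the whole monitor, and strictly extends Theorem 7.1 of [1]. For listed effects it is checkable in polynomial time, without enumerating counters or slot bindings (Sections 4 and 5).
2. For requests that can be issued singly in any order, the condition is exact at every choice of finite, refillable quotas. Without refills, it is exact for preservation over all finite quotas when the old grants are nested (Theorem 5.1).
3. Every edit has a least widening that satisfies the condition (Corollary 5.3).
4. The remaining cases of Table 1 are coNP-complete (Theorem 6.1).

**Table 1.** Deciding preservation of funded revisions over explicitly listed, freely callable rows. Section 2 defines the terms.

| Old ledgers | Given finite quotas, refills | All finite quotas, no refills | Given quotas, no refills |
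|---|---|---|---|
| Nested | exchange condition (in P) | exchange condition (in P) | coNP-complete |
| Arbitrary | exchange condition (in P) | coNP-complete | coNP-complete |

## 2 System and Revision Model

The monitor is that of [1, Sections 5, 6 and 9]. Links and refills are our additions.

**Rows and ledgers.** A grant matches an effect on resource $r$ if its action and argument tests pass and it lists either $r$ or a slot currently bound to $r$. A *row* is an effect together with a binding state. We identify rows matched by the same grants, so the set $\Sigma$ of rows is finite.

A *ledger* is a list of grants with matching sets $S_1,\dots,S_n\subseteq\Sigma$ and remaining capacities $x\in(\mathbb N\cup\{\infty\})^n$. Grant $i$ holds $x_i$ *units*, countably many if it is unlimited. A request for row $a$ takes one unit from the least $i$ with $a\in S_i$ and $x_i>0$. It is denied if there is no such $i$.

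A ledger is *nested* if $i<k$ and $S_i\cap S_k\ne\emptyset$ imply $S_i\subseteq S_k$. Ledgers with pairwise disjoint grants are nested.

**What the monitor reads.** The monitor has a user ledger, an application ledger and a remaining state $\sigma$, which holds labels, lineage, history, bindings and approvals. We use three properties of its semantics.

- A call and $\sigma$ determine a finite list of rows.
- The call commits exactly when both ledgers admit that list and the other guards pass. Those guards read only the call and $\sigma$.
- No update of $\sigma$ reads a capacity or the identity of a charged grant. This includes completions, failures, scans and reviewer events.

A *client* is a finite sequence of these events with all external results fixed. It is *admitted* if all its calls commit. A revision changes only the ledgers. It *preserves clients* if, from the same $\sigma$, the new monitor admits every client that the old one admits. We discard rows that one of the two old ledgers does not match at all, since no admitted client uses them.

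**Carrying quota across an edit.** An *edit* of a ledger gives new matching sets $T_1,\dots,T_{n'}$ and a set of *links* $\Lambda\subseteq[n]\times[n']$. A link $(i,j)$ says that new grant $j$ inherits quota from old grant $i$. Every old grant has at least one link. Widenings and reorderings link each grant to its new position, while a merge links several old grants to one new grant. Inserted grants need no link.

A *revision* is an edit together with old and new capacities $x,y$. For a relation $R$, write $x\sqsubseteq_R y$ if some injection from old units to new units sends each unit of a grant $i$ to a unit of a grant $j$ with $(i,j)\in R$. The revision is *funded* if $x\sqsubseteq_\Lambda y$. For one-to-one links this says that no capacity decreases. In general it is a maximum-flow test.

**Refills.** A *refill* on link $(i,j)$ adds one unit to old grant $i$ and one to new grant $j$. It is a quota increase applied to both policies while the task runs. Preservation *with refills* allows these events anywhere in a client. It implies preservation *without refills*, which is the notion of [1].

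**What necessity assumes.** Rows are *freely callable* if every finite sequence of rows is produced by some sequence of single-effect calls that pass the other guards. An example is a deletion tool with no slots and no other restrictions. Necessity requires some such assumption, because another guard could block every sequence on which the ledgers differ. Sufficiency does not use it.

## 3 How the Check Handles a Reordering

Write a ledger as its list of resource sets. The harmful edit in the introduction turns [AB, A, B] into [A, AB, B], with links $(1,2)$, $(2,1)$ and $(3,3)$.

A request for A takes the old AB unit and the new A unit. The old A unit must now rely on the new AB unit, giving the pair $(2,2)$. This is harmless so far. A request for B then takes the old B unit and that new AB unit. The old A unit is left with the new B unit, giving $(2,3)$, and a further A is lost.

If the third grant is AC, the second exchange cannot happen. That grant shares only A with the earlier new grants. The old ledger never charges A to it while either earlier old grant has a unit.

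**Table 2.** Examples worked by hand. Lost clients use one unit per link and no refills.

| Old | New | Derived pairs | Result |
|---|---|---|---|
| [B, A] | [AB, A] | $(1,2)$ | loses AB, as in [1] |
| [B, A] | [AB, AB] | $(1,2)$ | preserves at all funded quotas |
| [AB, A, AC] | [A, AB, AC] | $(2,2)$ | preserves at all funded quotas |
| [AB, A, B] | [A, AB, B] | $(2,2),(2,3)$ | loses ABA |
| [A, B, BC] | [AB, BC], merging A and B | $(1,2),(2,2)$ | loses BBA |

## 4 From Links to Ledger States

This section concerns one edited ledger.

### 4.1 Closing the Links

Write $i\preceq_a k$ if $a\in S_i$ and either $a\notin S_k$ or $i\le k$. Thus an old ledger holding just a unit of $i$ and a unit of $k$ charges $a$ to $i$. The *exchange closure* $\Lambda^*$ is the least relation that contains $\Lambda$ and is closed under

$$
\frac{(i,j)\in\Lambda^*\qquad (k,l)\in\Lambda^*\qquad l<j\qquad a\in T_l\qquad i\preceq_a k}{(k,j)\in\Lambda^*}.
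$$

A pair $(i,j)$ is *covered* if $S_i\subseteq T_j$. The **exchange condition** says that every pair in $\Lambda^*$ is covered.

**Proposition 4.1 (Cost of the check).** Let $N=\max(n,n')$. Given the matching sets, the condition can be decided in time $O(N^2(N+|\Sigma|))$. If the rows arise from $d$ listed effects under all binding states, it suffices to use $d(2N+1)$ explicitly constructed rows, whatever the number of slots.

*Proof.* Compute $R_j=\{k:(k,j)\in\Lambda^*\}$ in increasing order of $j$. Maintain the sets $X_a=\bigcup\{R_l:l<j,\ a\in T_l\}$. Also maintain a graph on old grants, with an arc $i\to k$ whenever some $a$ has $k\in X_a$ and $i\preceq_a k$. By the rule, $R_j$ is the set reachable from the grants linked to $j$.

The searches cost $O(N^3)$ in total, and updating the sets $X_a$ costs $O(N^2|\Sigma|)$. Each $k$ enters each $X_a$ once and then adds at most $N$ arcs.

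For the second claim, observe that each test in the rule or in coverage asks for a row that certain grants match and that at most one named grant $g$ misses. Suppose such a row exists, with an effect on resource $r$.

- If there is no $g$, or its action or argument tests fail, bind every slot to $r$.
- Otherwise $g$ lists neither $r$ nor any slot bound to $r$. Leave its slots unbound and bind all others to $r$.

In both cases every grant that matched still matches, and $g$ still misses. So each effect needs one row per grant and one more. ∎

For comparison, the checker of [1] enumerates $d(\rho+1)^s$ rows for $\rho$ resources and $s$ slots.

### 4.2 Following One Charge

**Lemma 4.2 (Exchanging partners).** Suppose the exchange condition holds and $x\sqsubseteq_{\Lambda^*}y$. If the old ledger admits $a$, so does the new ledger, and the resulting capacities are again related by $\sqsubseteq_{\Lambda^*}$.

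*Proof.* Let $f$ be the injection. Suppose the old ledger takes a unit $p$ of grant $i$, and $f(p)$ belongs to $j$. Since $a\in S_i\subseteq T_j$, the new ledger charges some $l\le j$. Units of one grant are interchangeable, so if $l=j$ we remove $p$ and $f(p)$.

Otherwise $l<j$. Let $u$ be the unit taken from $l$. If $u$ is outside the range of $f$, restrict $f$ to the remaining old units. If $u=f(p')$, let $k$ be the grant of $p'$. This unit was available when first-fit chose $i$, so $i\preceq_a k$. The rule gives $(k,j)\in\Lambda^*$, and we map $p'$ to $f(p)$. ∎

We also need the capacity argument from the proof of [1, Theorem 7.1].

**Lemma 4.3 (Extra capacity, after [1]).** If a ledger admits a sequence of requests and refills from capacities $y$, it admits the sequence from any $y'\ge y$. Each request is then charged to the same grant or an earlier one.

*Proof.* Suppose a request is charged to $l$ under $y$. Under $y'$ it is charged to some $l'\le l$, and $l'<l$ forces $y_{l'}=0$. The inequality between capacities therefore survives the charge. Refills preserve it too. ∎

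### 4.3 Reaching Every Derived Pair

The rule combines any two pairs, even if they came from unrelated executions. A real client must hold the first pair while it builds the second, and the held units might intercept its requests. A smallest derivation avoids this.

**Lemma 4.4 (Realizing a pair).** For each $(k^*,j^*)\in\Lambda^*$ there is a sequence $W$ of $r+1$ refills and $r$ requests, for some $r\ge0$, with these properties when run from zero capacities:

1. Both ledgers admit $W$.
2. The old ledger ends with just one unit of $k^*$, and the new with just one unit of $j^*$.
3. The new grant $j^*$ is refilled once, and every new charge goes to a grant before $j^*$.

*Proof.* A derivation is an ordered binary tree whose leaves are links. An inner node carries a row $a$ and the conclusion $(k,j)$ of the rule. Its left child is $(i,j)$ and its right child is $(k,l)$. By induction, a node has the old grant of its rightmost leaf and the new grant of its leftmost leaf. All its other leaves have strictly earlier new grants.

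Choose a derivation of $(k^*,j^*)$ with the fewest leaves. Form $W$ by visiting it in left-to-right postorder. At a leaf, refill its link. At an inner node, request its row.

Call a visited node *pending* if it has no visited parent. We claim that the ledgers always hold exactly the units named by the pending nodes. A leaf preserves the claim. Consider an inner node $\nu$ with row $a$ and children $(i,j)$ and $(k,l)$. Every other pending node $\mu=(i_0,j_0)$ is the left child of an ancestor $\alpha$ whose right subtree contains $\nu$. Hence $l<j<j_0$, and the new ledger charges $a$ to $l$.

Since $i\preceq_a k$, the old ledger charges $i$ unless some such $\mu$ has $i_0<i$ and $a\in S_{i_0}$. Suppose this happens. Then $i_0\preceq_a k$, so $\mu$ and the right child of $\nu$ derive $(k,j_0)$ directly.

Now climb from $\nu$ to the right child of $\alpha$, keeping a derivation that pairs the current node's old grant with $j_0$.

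- A step up from a right child does not change the old grant, so nothing is needed.
- A step up from a left child $(i',j')$ uses a sibling $(k',l')$ and a row $a'$, with $l'<j'<j_0$. The same sibling and row turn $(i',j_0)$ into $(k',j_0)$.

At the end we have derived the pair of $\alpha$. This derivation uses each leaf under $\alpha$ at most once and omits all leaves under the left child of $\nu$. Substituting it at $\alpha$ contradicts minimality.

So the ledgers charge $i$ and $l$, which proves the claim. Finally only the root is pending, giving properties 1 and 2. Only the leftmost leaf has new grant $j^*$, and every right child has an earlier one. This gives property 3. ∎

## 5 What the Condition Guarantees

### 5.1 Preserving Clients Exactly

**Theorem 5.1 (Client preservation by exchange).** Consider an edit of the user and application ledgers.

1. If both satisfy the exchange condition, every funded revision with this edit preserves clients, with or without refills. The two monitors keep equal states $\sigma$. Quotas may be unlimited, calls may have several effects, and bindings may change.
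2. Suppose rows are freely callable, and fix any finite funded quotas. The revision preserves clients with refills if and only if both ledgers satisfy the exchange condition.
3. Suppose rows are freely callable and both old ledgers are nested. The edit preserves clients without refills at all finite funded quotas if and only if both ledgers satisfy the exchange condition.

*Proof.* **(1)** Follow a client admitted by the old monitor. The invariant is that the states $\sigma$ are equal and $x\sqsubseteq_{\Lambda^*}y$ on both ledgers. Funding establishes it initially.

Equal states give a call the same rows and the same guard results. Lemma 4.2, applied to each row on each ledger, shows that the new monitor commits and that the capacities stay related. All updates of $\sigma$ agree, because none reads the ledgers. A refill extends the injection by pairing its two units. This also proves sufficiency in (2) and (3).

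For necessity, suppose one ledger has an uncovered pair $(k,j)\in\Lambda^*$, and choose $z\in S_k\setminus T_j$.

**(2)** Take $W$ from Lemma 4.4. The old ledger admits $Wz$ from zero capacities. By Lemma 4.3, it admits any number of repetitions of $Wz$ from its actual capacities.

Let $M$ be the total initial capacity of the new ledger, and suppose that it admits $(Wz)^{M+1}$. Each repetition has as many refills as requests, so the total returns to $M$. By Lemmas 4.3 and 4.4, the requests of $W$ are charged only to grants before $j$. The request $z$ does not match $j$. Yet each repetition refills $j$. That grant ends with at least $M+1$ units, a contradiction.

To obtain a client of the monitor, precede each request by a refill of a matching old grant on the other ledger. The old monitor admits this client, and the new one does not.

**(3)** List the leaves of a derivation of $(k,j)$ from left to right as $(i_0,l_0),\dots,(i_r,l_r)$. Let $a_t$ be the row at the lowest common ancestor of leaves $t-1$ and $t$. Then

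$$
l_0=j,\qquad i_r=k,\qquad l_t<j\ \text{ and }\ a_t\in S_{i_{t-1}}\cap T_{l_t}\quad(1\le t\le r).
$$

Choose a shortest sequence of links and rows with these properties. Then $a_t\notin T_{l_u}$ for $u>t$, since otherwise links $t,\dots,u-1$ could be skipped.

Fund one unit on each link of the sequence and nothing else, and request $a_1\cdots a_rz$. Just before $a_t$, the new ledger holds units of $j,l_t,\dots,l_r$, so it charges $l_t$. In the end it holds only the unit of $j$ and denies $z$.

In the old ledger, the requests can be assigned to distinct matching units, with $a_t$ on $i_{t-1}$ and $z$ on $i_r$. A nested ledger admits every sequence that has such an assignment. Indeed, suppose the first request is assigned to grant $h$ while first-fit charges $g<h$. Then $S_g\subseteq S_h$, so any request assigned to the charged unit can move to the freed unit of $h$. Induction on the length finishes this argument.

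Finally, fund $r+1$ units on every link of the other ledger. The old monitor then admits the client, and the new one does not. ∎

**Overlapping calls and resets.** The proof of (1) needs allocation and commit to be one atomic step. It allows other calls between a commit and its completion. It also allows both monitors to restore the capacities they held at a common earlier point, as in a window reset, because the invariant held there. It makes no claim about continuing after a call that only the old monitor denies.

### 5.2 Recovering the Structural Theorem

The relation $\rightsquigarrow_E$ of [1] composes three kinds of step: raising remaining capacities, appending grants, and swapping adjacent grants that share no row. Existing grants keep their matching sets.

**Proposition 5.2 (Structural revisions need no exchange).** Every revision in $\rightsquigarrow_E$ has covered, funded links on which the rule never fires.

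*Proof.* Link each old grant $i$ to its final position $\pi(i)$. Every step maintains $T_{\pi(i)}=S_i$ and $y_{\pi(i)}\ge x_i$, and keeps overlapping old grants in order. An instance of the rule would have $\pi(k)<\pi(i)$, $a\in S_k$ and $i\preceq_a k$. Then $i$ and $k$ overlap and $i\le k$, which contradicts $\pi(k)<\pi(i)$. ∎

Theorem 5.1(1) therefore contains Theorem 7.1 of [1]. The extension is strict. One preserving edit in Table 2 changes matching sets, and the other reverses two overlapping grants.

### 5.3 Repairing an Edit

**Corollary 5.3 (Least repair).** Fix the links and the new order. Among all widenings $T'_j\supseteq T_j$ that satisfy the exchange condition, there is a componentwise least one. It can be computed from the matching sets in time $O(N^2(N+|\Sigma|))$.

*Proof.* Run the algorithm of Proposition 4.1. As soon as $R_j$ is known, replace $T_j$ by $\widehat T_j=T_j\cup\bigcup_{k\in R_j}S_k$. The set $R_j$ depends only on the matching sets of earlier new grants, so the result satisfies the condition.

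Let $T'$ be another widening that satisfies it, and assume inductively that $\widehat T_l\subseteq T'_l$ for all $l<j$. The rule is monotone in these sets. The closure for $T'$ therefore contains $(k,j)$ for every $k\in R_j$, and coverage gives $\widehat T_j\subseteq T'_j$. ∎

Under the hypotheses of Theorem 5.1(2), this is the least widening that preserves clients with refills. It turns the first edit of Table 2 into the second. A repair adds authority, so it still needs the separate safety check that [1] calls for.

## 6 Preservation Without Refills

Without refills or nesting, the condition can fail for a harmless edit. Widen [B, AC, A] to [AB, ABC, AB]. From zero capacities, refill grants 3 and 1, request A, refill grant 2, and request B and C. Only the old ledger admits this client.

Yet equal quotas $m_1,m_2,m_3$ lose nothing when there are no refills. Every new grant matches A and B, so only C could be lost. When the old ledger admits a C, fewer than $m_2$ earlier requests were A or C, and at most $m_1$ were B. Hence fewer than $m_2$ earlier requests passed the first new grant, and the second still has a unit.

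The next theorem shows that no efficient test closes this gap unless $\mathrm P=\mathrm{NP}$. We use the NP-complete *forbidden pairs* problem [7, 10]. Given an acyclic digraph, vertices $s,t$ and disjoint pairs of other vertices, it asks for an $s$–$t$ path containing at most one vertex of each pair.

**Theorem 6.1 (Complexity without refills).** For explicitly listed, freely callable rows, both of the following problems are coNP-complete.

1. Does a given funded revision preserve clients without refills? This is hard even when the old grants are pairwise disjoint.
2. Does a given edit preserve clients without refills at all finite funded quotas? This is hard even when the edit only widens grants and keeps their order.

*Proof.* Appendix A proves membership. In both reductions the user and application ledgers are equal.

**(1)** Take a CNF formula with $M\ge1$ clauses. The rows are its literals and an extra row $z$. The old ledger has a grant $\{v,\neg v\}$ of quota $2M$ for each variable, and a grant $\{z\}$ of quota one. The new ledger has, in order:

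- a grant $\{\ell\}$ of quota $M$ for each literal;
- a grant $C\cup\{z\}$ of quota one for each clause;
- copies of the old variable grants.

Link the variable grants to their copies and $\{z\}$ to the first clause grant. The revision is funded.

The copies ensure that no literal request of an old client is denied. A client can therefore be lost only if literals exhaust all clause grants before $z$. A literal reaches these grants only if it is requested more than $M$ times. The old ledger does not allow this for both $v$ and $\neg v$, so a lost client gives a satisfying assignment. Conversely, given such an assignment, request each true literal $2M$ times and then request $z$. This client is lost.

**(2)** Take a forbidden pairs instance, and let $V$ be its vertices other than $s,t$. Add isolated partners so that every $v\in V$ lies in a pair $\{v,\bar v\}$. Delete arcs into $s$, out of $t$, or between partners. Let $I_v$ and $O_v$ be the arcs into and out of $v$.

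The rows are the arcs, a row $b_v$ for each $v\in V$, and a row $z$. Put $\Gamma_v=\Gamma_{\bar v}=O_v\cup O_{\bar v}\cup\{b_v,b_{\bar v}\}$. Each grant below is linked to itself.

| Grants, in order | Old set | New set |
|---|---|---|
| $g_v$ for $v\in V$ | $O_v\cup\{b_{\bar v}\}$ | $\Gamma_v$ |
| $h_v$ for $v\in V$, in topological order | $\{b_v\}$ | $I_v\cup O_v\cup\{b_v,b_{\bar v}\}$ |
| $h_t$ | $\{z\}$ | $I_t\cup\{z\}$ |
| $h_s$ | $O_s$ | $\Sigma\setminus\{z\}$ |

*A valid path loses a client.* Use unit quotas. Request $b_v$ twice for each inner vertex $v$ of the path, then the arcs of the path in order, and then $z$.

The old ledger charges the two copies of $b_v$ to $g_{\bar v}$ and $h_v$. It charges the first arc to $h_s$ and $z$ to $h_t$. It charges the arc leaving $v$ to $g_v$, which is unused because $\bar v$ is off the path.

The new ledger spends $g_v$ and $g_{\bar v}$ on the copies of $b_v$. It then charges each arc $(u,v)$ to $h_v$. The last arc takes $h_t$, so $z$ is denied.

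*A lost client gives a valid path.* By Lemma 4.3 we may lower the new quotas to the old quotas $m(\cdot)$. End the client at the first request that the new ledger denies. We describe the new ledger's run with three terms.

- A request in $\Gamma_v$ *overflows* if it is not charged to $g_v$ or $g_{\bar v}$.
- It *escapes* if it is charged to none of $g_v,g_{\bar v},h_v,h_{\bar v}$. Every request in $O_s$ also counts as escaping.
- An *intruder* at $h_v$, for $v\in V\cup\{t\}$, is a request in $I_v$ charged to $h_v$.

Every intruder is an escaping request. Every other escaping request *reaches* $h_s$, meaning that it is charged there or denied.

*Claim A. If a request in $O_v$ overflows, then at most $m(h_v)$ requests in $\Gamma_v$ have overflowed up to and including it, and no request in $O_{\bar v}$ follows it.*

Let it be the $p$th request in $\Gamma_v$. The new grants $g_v,g_{\bar v}$ absorb the first $M=m(g_v)+m(g_{\bar v})$ such requests, so $p>M$ and there have been $p-M$ overflows. The old ledger charges this request to $g_v$. That grant thus had capacity at every earlier moment, and the old $h_{\bar v}$ is still unused.

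All $p$ requests were therefore charged to the old $g_v$, $g_{\bar v}$ and $h_v$, which gives $p-M\le m(h_v)$. Since $p>M$, the old $h_v$ has received some $b_v$. Hence the old $g_{\bar v}$ is exhausted, and no later request in $O_{\bar v}$ can be admitted.

*Claim B. When a request in $\Gamma_v$ escapes, the escapes from $\Gamma_v$ up to and including it number at most the earlier intruders at $h_v$ and $h_{\bar v}$. If the request is in $O_v$, the intruders at $h_v$ suffice.*

If the request is in $O_v$, the new $h_v$ is exhausted. Its $m(h_v)$ charges consist of intruders and requests in $\Gamma_v$. By Claim A, the latter and the escapes together number at most $m(h_v)$, which gives the bound. The case $O_{\bar v}$ is symmetric.

If the request is $b_v$ or $b_{\bar v}$, all four new grants of the pair are exhausted. The old ledger admits no more requests in $\Gamma_v$ than the total quota of these four grants. The same subtraction gives the bound.

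Now apply Claim B to the last escape of each pair, and add the results. There are at most $m(h_s)$ requests in $O_s$, so escapes exceed intruders by at most $m(h_s)$. Thus at most $m(h_s)$ requests reach $h_s$, and none of them is denied. The denied request must be $z$.

The old ledger admits at most $m(h_t)$ copies of $z$, including this one. Hence $h_t$ has an intruder, which is an escaping arc $(v,t)$. If $v\ne s$, Claim B supplies an intruder at $h_v$. Repeating this step traces a path back to $s$. Every inner vertex $v$ of that path has an overflowing request in $O_v$. By Claim A, this cannot hold for both vertices of a pair. ∎

Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-size, efficiently checkable certificates covers every revision that preserves clients in the sense of [1].

## 7 Related Work

**Revising consumable authority.** The closest work is Agenra [1]. We take from it the model, the preservation question, Lemma 4.3 and the method of lifting a ledger simulation through equal monitor states. Its explicit simulations remain useful at small fixed quotas, where they can accept edits that fail with refills.

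Barth and Mitchell [3] showed that a more flexible license can lose a sequence under online allocation, and identified a maximal class of licenses with a monotonic allocator. The standard greedy argument that we use for nested ledgers is in the same spirit. Their NP-completeness result asks whether a license authorizes one given sequence. Theorem 6.1 compares two fixed allocators over all sequences.

**Relations on tokens.** Lifting a relation on places to a relation on multisets of tokens is the idea behind place bisimulation for Petri nets [2, 8]. Resource bisimulation [11] similarly requires a behavioral relation to survive the addition of tokens. Our $\sqsubseteq_R$ and refills adapt these ideas. What we add is the closure rule for first-fit priorities and the proof that all its consequences can be realized.

**Priority matching.** A ledger performs greedy online matching with a fixed priority order [5, 9]. That literature bounds the number of requests served relative to an optimal matching. We ask whether one list serves every sequence that another serves.

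**Policy change and agent budgets.** Margrave computes differences between access policies [6]. Dougherty et al. define containment of policies in a changing environment [4], and refills can be viewed as one such environment. Recent agent systems address the enforcement of budgets under concurrency and faults [13, 14], which complements comparing a policy with its revision.

## 8 Discussion and Conclusion

For funded revisions, one closure over pairs of grants certifies edits that widen, merge or reorder overlapping permissions. With freely callable rows and finite, refillable quotas, it rejects only edits that really lose a client, and it yields their least repair. Without refills, an exact test remains polynomial for nested old ledgers over all quotas, while the other cases of Table 1 are coNP-complete.

The condition may be conservative when quotas are unlimited, or when bindings and other guards restrict the order of rows. Funding also excludes quota reductions, which fall under the general procedure of Appendix A. Our results concern the published semantics of Agenra. We have neither implemented the check nor connected it to Agenra's Lean development.

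## A Supporting Formal Argument

The upper bounds in Theorem 6.1 hold in a broader setting, with atomic batches and changing bindings.

**Proposition A.1 (Short certificates of loss).** Let clients be arbitrary sequences over a given finite list of calls, each with fixed effects and a fixed result. Assume there are no refills and all guards other than the ledgers pass. Preservation is in coNP for given quotas, written in binary or unlimited. It is also in coNP when quantified over all finite funded quotas.

*Proof.* End a lost client at the first call that the new monitor denies. Say that a call is *critical* if it is the last call, changes a binding, or exhausts a grant in one of the four ledgers. A slot changes at most twice, since it can only move from unbound to bound and from either state to invalid. With $G$ grants and $s$ slots, there are thus at most $G+2s+1$ critical calls.

Guess these calls in order, which determines the binding states. For each of their effects, also guess the set of *live* grants, those with positive capacity just before the effect. These sets determine the charges. Check that they let both monitors admit every critical call but the last, and only the old monitor admit the last. A ledger that denies an effect is not followed further.

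In the block of calls before the $p$th critical call, bindings and live sets are constant. Allow in this block only calls that leave the bindings unchanged and whose effects all match a live grant on every ledger. Each such call $c$ has a fixed vector of charges. Introduce a nonnegative integer variable $u_{p,c}$ for its number of occurrences.

At each guessed point, the remaining capacity of a finite grant is affine in these variables. Require it to be at least one if the grant is live, and zero otherwise. Unlimited grants are always live. The lost client gives a solution of this system.

Conversely, take a solution and order each block arbitrarily. A live grant has positive capacity at the end of its block, and hence throughout it. Any other grant receives no charge in the block and has capacity zero throughout. By induction, first-fit makes exactly the guessed charges, so the client is lost.

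The system has polynomial size, and integer linear feasibility is in NP [12]. To quantify over finite funded quotas, make the quotas variables too. Add a nonnegative variable for the units carried along each link, so that funding becomes a set of linear constraints. ∎
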